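# An Information Number for Online Change-Point Detection with Few Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly a given change can be detected when each arriving point may be compared, through a kernel, with only $c$ earlier points. We introduce a number $J_c$ that is determined by the mean and the covariance spectrum of the kernel features. Suppose that one fresh reference point arrives per step, and that the probability of a false alarm by time $t$ must be at most $t/\gamma$. For $c\ge12$, one distribution-free procedure has delay at most $(2+4/J_{c/16}+o(1))\log\gamma$, for every kernel and every change whose features have finite second moments. Under a fourth-moment condition we also give a non-asymptotic bound. We then prove a converse for every Gaussian mean shift with small $J$, in any dimension, with any covariance and in any direction. It covers all procedures that query inner products adaptively on arrival, including those that know the change. For large $\gamma$ and budgets between a constant and $\log\gamma$, the optimal delay for such a shift is $\log\gamma/J_c$, up to absolute constants and a logarithmic factor in the budget $c$.

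## 1 Introduction

An online detection procedure observes a data stream and must stop soon after its distribution changes from $p$ to $q$, while rarely stopping before. If computation is free and false alarms occur about once in $\gamma$ steps, the optimal delay is asymptotically $\log\gamma/\mathrm{KL}(q\|p)$ (Lorden, 1971; Lai, 1998). The Kullback–Leibler number thus measures the difficulty of each individual change.

Kernel procedures need no model for $p$ or $q$, and their main cost is the number of kernel evaluations per observation. The linear-time recursion of Flynn and Yoo (2019) uses a constant number. To gain power, the online kernel CUSUM of Wei and Xie (2022) compares each observation with a window, and with reference blocks, of length proportional to $\log\gamma$. Both delay guarantees depend on the change through its squared Maximum Mean Discrepancy (MMD), denoted by $\mathcal D$; see Table 1. They do not say how much of the delay is forced by the cost and how much comes from the choice of statistic. Wei and Xie also ask how performance depends on the dimension and structure of the data.

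**Table 1.** Cost and delay guarantees for small changes and large $\gamma$.

| Procedure | Evaluations per point | Order of delay |
|---|---|---|
| Flynn and Yoo (2019) | constant | $\log\gamma/\mathcal D^2$ |
| Wei and Xie (2022) | grows as $\log\gamma$ | $\log\gamma/\mathcal D$ |
| This paper | any $c\ge12$ | $\log\gamma/J_{c/16}$ |

In this paper, we identify the quantity that replaces the Kullback–Leibler number under a budget. Let $\lambda_j$ be the eigenvalues of the feature covariance and $\mu_j$ the coordinates of the change in the feature mean, so that $\mathcal D=\sum_j\mu_j^2$. A budget $c$ fixes a level $\tau$ through $\sum_j\min(1,\lambda_j^2/\tau^2)=c$. For small changes,
$$
J_c\asymp\sum_{\lambda_j>\tau}\frac{\mu_j^2}{\lambda_j}+\frac1{\tau^2}\sum_{\lambda_j\le\tau}\lambda_j\mu_j^2+\frac1{\tau^2}\Big(\sum_{\lambda_j\le\tau}\mu_j^2\Big)^2. \tag{1}
$$
Directions above the level contribute their full information, and those below it are discounted.

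We show that a delay of this order is attainable for general kernels and distributions (Theorem 1). Our main result is a converse for every small Gaussian mean shift (Theorem 2). It applies to procedures that make their comparisons when a point arrives, and it loses a logarithmic factor in the budget. Both bounds concern the given change, rather than the worst change in a class.

### 1.1 Literature

*Kernel change-point detection.* Besides the procedures in Table 1, there are regularized discriminant statistics (Harchaoui et al., 2008) and the Scan $B$-procedure (Li et al., 2019). Kalinke and Gavioli-Akilagun (2025) obtain minimax delay bounds in terms of MMD using random Fourier features. Their lower bound does not involve computation.

*Computation and power in kernel tests.* The trade-off has been analyzed for block and incomplete statistics by Zaremba et al. (2013), Ramdas et al. (2015) and Domingo-Enrich et al. (2023). The last paper, Chatalic et al. (2025) and Choi et al. (2026) give fast tests with minimax guarantees. Regularized tests (Harchaoui et al., 2008; Hagrass et al., 2024) weight $\mu_j^2$ by $1/(\lambda_j+\tau)$. In contrast, the first two terms of (1) correspond to the weight $\lambda_j/(\lambda_j^2+\tau^2)$. Lower bounds on kernel evaluations are known for supervised learning (Cesa-Bianchi et al., 2015).

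*Tools.* Hotelling statistics built from kernel values at a few locations are due to Chwialkowski et al. (2015) and Jitkrittum et al. (2016). Our calibration by symmetry follows Eaton and Efron (1970) and de la Peña (1999). We use a determinantal identity of the kind found in Dereziński et al. (2020), and a leverage argument as in Mourtada and Rosasco (2022). The converse computes relative entropy by a Gaussian change of variables, as in Talagrand (1996). Bubeck and Ganguly (2018) and Brennan et al. (2021) study Wishart matrices on fixed sets of entries. Here the entries are chosen adaptively and the covariance is arbitrary.

## 2 Methodology

### 2.1 Preliminaries

A library of $M\ge0$ independent points from $p$ is given in advance. At each time $t\ge1$, a fresh reference point $X_t\sim p$ and an observation $Y_t$ arrive. Under $\mathbb P_\kappa$, we have $Y_t\sim p$ for $t\le\kappa$ and $Y_t\sim q$ for $t>\kappa$. All points are independent.

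For $\gamma\ge e$, we consider stopping times in the class
$$
\mathcal C_\gamma=\{T:\ \mathbb P_\infty(T\le t)\le t/\gamma\ \text{ for all }t\}.
$$
This constraint gives an Average Run Length (ARL) of at least $\gamma/2$. The classical CUSUM with threshold $\log\gamma$ satisfies it. The Expected Detection Delay (EDD) is Lorden's,
$$
\mathrm{EDD}(T)=\sup_{\kappa\ge0}\operatorname{ess\,sup}\mathbb E_\kappa[(T-\kappa)^+\mid\mathcal F_\kappa]\ \ge\ \mathbb E_0T,
$$
where $\mathcal F_\kappa$ contains all data and randomization up to time $\kappa$. The letter $C$ denotes absolute constants, and $\asymp$ denotes equality up to such constants.

### 2.2 Evaluation Budget

A procedure has *budget $c$* if each arriving point is compared, on arrival, with at most $c$ earlier points. The choice of these points may be randomized and may depend on all values seen so far. Evaluations within the library, storage and arithmetic are free. The recursive Gram matrix update of Wei and Xie has this form.

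Let $k$ be a positive semi-definite kernel with feature map $\varphi$ into a separable Hilbert space. For independent $X\sim p$ and $Y\sim q$, put
$$
Z=\varphi(Y)-\varphi(X),\qquad \mu=\mathbb EZ,\qquad \Sigma=\operatorname{Cov}(Z).
$$
Let $\lambda_j\ge0$ be the eigenvalues of $\Sigma$, and let $\mu_j$ be the coordinates of $\mu$ in an eigenbasis. We assume throughout that $\mathcal D=\|\mu\|^2>0$.

## 3 Proposed Detection Procedures

Write $Z_t=\varphi(Y_t)-\varphi(X_t)$, so that
$$
\langle Z_s,Z_t\rangle=k(Y_s,Y_t)+k(X_s,X_t)-k(X_s,Y_t)-k(Y_s,X_t).
$$
Both procedures store $m$ consecutive pairs as *landmarks*. At a later time $t$ they compute the vector $x_t\in\mathbb R^m$ of inner products between $Z_t$ and the landmarks. This requires budget $2m$.

### 3.1 Projection Procedure

Divide time into cycles of length $m+w$. The first $m$ steps of a cycle supply new landmarks. During the remaining $w$ steps, accumulate $s_t=\sum_ix_i$ and $Q_t=\sum_ix_ix_i^\top$ over the current cycle. With $Q_t^+$ the pseudo-inverse, define
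$$
T_w=\inf\{t:\ s_t^\top Q_t^+s_t\ge b\},\qquad b=4\log\gamma+2m.
$$

### 3.2 Search CUSUM

The second procedure searches for good landmarks and has no window parameter. Let $n=\lceil(\log\gamma)^{1/4}\rceil$. A *candidate* consists of $m$ new landmarks and a vector $\theta\sim\mathcal N(0,I_m)$. Its increment at time $t$ is $a_t-a_t^2/2$, where $a_t$ is $\theta^\top x_t$ clipped to $[-1,1]$.

Each cycle tries $n$ candidates, for $n$ steps each after their landmarks are stored. It selects the one with the largest average increment and uses it for the next $n^3$ steps in the recursion
$$
\Lambda_t=(\Lambda_{t-1}+a_t-a_t^2/2)^+,\qquad \Lambda_0=0.
$$
At all other steps $\Lambda_t$ is unchanged. The stopping time is $T_{\rm s}=\inf\{t:\Lambda_t\ge\log\gamma\}$.

### 3.3 Complexity Analysis

Both procedures store $O(m)$ data points. The search CUSUM takes $O(m)$ arithmetic operations per step. The projection procedure updates its sums in $O(m^2)$ operations, and its guarantees remain valid if the statistic is computed only at the end of each cycle.

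## 4 Theoretical Properties

### 4.1 Assumptions and the Information Number

We use the following assumptions.

**(A1)** $\mathbb Ek(X,X)<\infty$ and $\mathbb Ek(Y,Y)<\infty$.

**(A2)** There is $K\ge1$ such that $\mathbb E\langle Z,f\rangle^4\le K(\mathbb E\langle Z,f\rangle^2)^2$ for all $f$.

Assumption (A1) holds for every bounded kernel and is in force throughout. Assumption (A2) is used only for the non-asymptotic upper bound. It holds with $K=3$ for Gaussian features.

For $\tau>0$, define
$$
N(\tau)=\sum_j\min\Big(1,\frac{\lambda_j^2}{\tau^2}\Big),\qquad
J(\tau)=\inf_v\Big\{\|v\|^2+\frac1{\tau^2}\,\mathbb E\langle Z,\mu-\Sigma^{1/2}v\rangle^2\Big\}.
$$
For real $m>0$, let $\tau_m=\inf\{\tau>0:N(\tau)\le m\}$. The *information number* is
$$
J_m=\lim_{\tau\downarrow\tau_m}J(\tau),
$$
which is nondecreasing in $m$. Let $I(\tau)$ denote the right side of (1).

**Lemma 1 (Explicit form).** *For every $\tau>0$, $J(\tau)\le I(\tau)\le3J(\tau)+2J(\tau)^2$.*

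The proof is in Appendix A.

### 4.2 Average Run Length

**Lemma 2 (False alarms).** *For every kernel and every $p$, both $T_w$ and $T_{\rm s}$ belong to $\mathcal C_\gamma$.*

### 4.3 Expected Detection Delay

**Theorem 1 (Attainable delay).**

*(a) Let $c\ge12$ and $m=\lfloor c/2\rfloor$. For every kernel and every pair $(p,q)$ satisfying (A1),*
$$
\limsup_{\gamma\to\infty}\frac{\mathrm{EDD}(T_{\rm s})}{\log\gamma}\le2+\frac4{J_{c/16}}.
$$

*(b) Assume also (A2). Let $c\ge2^{12}K$, $m=2\lfloor c/4\rfloor$ and $\bar J=\min\{1,J_{c/(2^{12}K)}\}$. If $w\ge2^{15}Kb/\bar J$, then $\mathrm{EDD}(T_w)\le3(m+w)$. For the least such $w$,*
$$
\mathrm{EDD}(T_w)\le CK\,\frac{\log\gamma+c}{\bar J}.
$$

Lemma 2 and Theorem 1 are proved in Appendix B.

**Remark 1 (Unknown size of change).** In (b), one can run the windows $2,4,\dots,2^r$ in parallel, with $\gamma$ replaced by $r\gamma$. This multiplies the budget by $r$. The bound then holds, with $r\gamma$ in place of $\gamma$, for every change whose required window is at most $2^r$.

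### 4.4 Optimal Delay

Consider a Gaussian mean shift in $\mathbb R^d$,
$$
p=\mathcal N(0,\Sigma/2),\qquad q=\mathcal N(\mu,\Sigma/2), \tag{2}
$$
where $d$, $\mu$ and the positive semi-definite matrix $\Sigma$ are arbitrary. We compute $J_m$ for the linear kernel, for which (2) agrees with the notation of Section 2.2. Letting $\tau\downarrow0$ in the definition of $J(\tau)$ shows that $J_m=\mathrm{KL}(q\|p)$ when $m\ge\operatorname{rank}\Sigma$.

An *inner-product procedure* receives the inner product for each comparison. It also receives the norm of each arriving point once that point's comparisons are finished. It may know $\mu$, $\Sigma$ and the coordinates of the library. This class includes:

- procedures using any kernel $f(\langle x,y\rangle)$, with fully adaptive comparisons;
- procedures using any rotation-invariant kernel, such as the Gaussian kernel with any bandwidth, if the partners of each point are chosen before that point is examined.

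**Theorem 2 (Lower bound).** *There is an absolute constant $C_*$ with the following property. In model (2), let $c,w\ge1$ be integers, let $m\ge C_*c\log(M+w+2)$, and suppose $J_m\le1/C_*$. Then every inner-product procedure $T$ with budget $c$ satisfies*
$$
\mathbb P_0(T\le w)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P_\infty(T\le w)\ge\tfrac1{16}e^{-C_*wJ_m}. \tag{3}
$$
*If also $T\in\mathcal C_\gamma$ and $w\le\sqrt\gamma/16$, then*
$$
\mathbb E_0T\ge\min\Big\{\frac w3,\ \frac{\log\gamma}{6C_*J_m}\Big\}. \tag{4}
$$

The proof is in Appendix C. It alters the post-change stream, one point at a time, into a stream that gives exactly the same answers and is close to a pre-change stream in relative entropy. Altering a point disturbs its later comparisons, so later points must absorb that disturbance as well. The condition on $m$ keeps these disturbances from growing.

Combining Theorem 1(b), with $K=3$, and Theorem 2 gives the optimal delay.

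**Corollary 1 (Optimal delay).** *Let $C$ be a sufficiently large absolute constant. In model (2), put $w=\lceil C\log\gamma/J_{c/C}\rceil$ and $\ell=\log(M+w+2)$. Suppose $C\le c\le\log\gamma$, $w\le\sqrt\gamma/16$ and $J_{Cc\ell}\le1/C$. Then*
$$
\frac{\log\gamma}{C\,J_{Cc\ell}}\ \le\ \inf_T\mathrm{EDD}(T)\ \le\ \frac{C\log\gamma}{J_{c/C}},
$$
*where the infimum is over inner-product procedures in $\mathcal C_\gamma$ with budget $c$.*

For the linear kernel, $\langle Z_s,Z_t\rangle$ is a combination of four squared distances. The upper bound is therefore also attainable from Gaussian kernel values, by taking logarithms.

**Remark 2 (The library).** Some dependence on $M$ is necessary in Theorem 2. If $\Sigma$ is invertible, a large enough library contains a point nearly parallel to $\Sigma^{-1}\mu$. A procedure that knows the change then obtains nearly all of $\mathrm{KL}(q\|p)$ from one inner product.

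## 5 Examples

The delay statements below concern model (2), under the conditions of Corollary 1 and up to its logarithmic factor in the budget. The values of $J_c$ follow from Lemma 1.

*Isotropic data.* Let $\Sigma=I_d$, $\|\mu\|=\epsilon\le1$ and $c<d$. Then $\tau_c^2=d/c$ and $J_c\asymp c\epsilon^2/d$. The optimal delay is Lorden's bound multiplied by $d/c$.

For comparison, block MMD statistics average increments $a=\langle Z,\bar Z\rangle$, where $\bar Z$ is the mean of $c$ independent copies of $Z$. These satisfy $(\mathbb Ea)^2/\mathbb Ea^2\asymp c\epsilon^4/d$. Learning weights for the same landmarks improves this signal-to-noise ratio by the factor $\epsilon^{-2}$.

*Decaying spectrum.* Let $\lambda_j=j^{-\beta}$ with $\beta>1/2$, and let $d$ be large. For a shift along the $j$-th eigenvector with $\mathrm{KL}(q\|p)\le1$,
$$
J_c\asymp\mathrm{KL}(q\|p)\,\min\{1,(c/j)^{2\beta}\},
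$$
with constants depending on $\beta$. A budget of order $j$ is necessary and sufficient for Lorden's rate, whatever the ambient dimension.

*Changes of a given MMD.* Suppose that $\Sigma$ has a null direction, and let $\lambda_1$ be its largest eigenvalue. At least half of $\mathcal D$ lies on one side of the level $\tau$, so $I(\tau)\ge\min\{\mathcal D/(2\lambda_1),\mathcal D^2/(4\tau^2)\}$. For small changes, the leading eigenvector or the null direction attains this order. The worst delay at a given $\mathcal D$ is therefore of order
$$
\Big(\frac{\lambda_1}{\mathcal D}+\frac{\tau_c^2}{\mathcal D^2}\Big)\log\gamma.
$$
The two earlier rates in Table 1 appear as the two regimes of this formula, with the transition at $\tau_c^2\asymp\lambda_1\mathcal D$.

## 6 Conclusion and Discussions

We introduced an information number for detection with a limited number of kernel evaluations. It bounds the attainable delay for general kernels and distributions. For small Gaussian mean shifts, it characterizes the optimal delay up to a logarithmic factor in the budget.

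Several cases remain open. The converse does not cover deferred comparisons between stored observations, or methods such as random features that read the coordinates of arriving points. It uses the constraint $\mathcal C_\gamma$, which is stronger than an ARL constraint alone. Non-Gaussian changes may be easier than their feature moments suggest. Finally, when $c>\log\gamma$, the cost of learning the weights dominates in Theorem 1(b), and we do not claim that this term is optimal.

## Appendix A. Proof of Lemma 1

Write $\mu=\mu_H+\mu_T$, where $\mu_H$ contains the coordinates with $\lambda_j>\tau$. With $r=\mu-\Sigma^{1/2}v$, the objective defining $J(\tau)$ is
$$
\Phi(v)=\|v\|^2+\tau^{-2}\|\Sigma^{1/2}r\|^2+\tau^{-2}\langle\mu,r\rangle^2.
$$
Taking $v=\Sigma^{-1/2}\mu_H$ gives $J\le I$.

Let $s$ be the sum of the first two terms of (1). Minimizing the first two terms of $\Phi$ coordinatewise gives $J\ge\sum_j\lambda_j\mu_j^2/(\lambda_j^2+\tau^2)\ge s/2$. Next,
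$$
\|\mu_T\|^2=\langle\mu,r\rangle-\langle\Sigma^{-1/2}\mu_H,\Sigma^{1/2}r\rangle+\langle\Sigma^{1/2}\mu_T,v\rangle.
$$
By Cauchy–Schwarz, $\|\mu_T\|^4/\tau^2\le(1+s)\Phi(v)$ for every $v$. Hence $I\le2J+(1+2J)J$. ∎

## Appendix B. Proofs of Lemma 2 and Theorem 1

### B.1 Proof of Lemma 2

Under $\mathbb P_\infty$, exchanging $X_t$ and $Y_t$ changes the sign of $Z_t$. Given the landmarks, the vectors $x_t$ are therefore independent and symmetric.

The projection statistic equals $\mathbf 1^\top\Pi\mathbf 1$, where $\Pi$ projects onto the column space of the matrix with rows $x_i^\top$. By symmetry, it has the same law as $\xi^\top\Pi\xi$, where $\xi$ is an independent vector of random signs. For an independent standard Gaussian vector $g$,
$$
\mathbb Ee^{\xi^\top\Pi\xi/4}=\mathbb Ee^{\langle\xi,\Pi g\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi g\|^2/4}\le2^{m/2}.
$$
Each step thus raises an alarm with probability at most $2^{m/2}e^{-b/4}\le1/\gamma$.

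For $T_{\rm s}$, symmetry and $\cosh a\le e^{a^2/2}$ give $\mathbb E_\infty[e^{a_t-a_t^2/2}\mid\mathcal F_{t-1}]\le1$. By Ville's inequality, the sum of increments from a fixed starting time reaches $\log\gamma$ with probability at most $1/\gamma$. A union bound over the $t$ starting times finishes the proof. ∎

### B.2 Information Retained by Landmarks

Let $Z_1,\dots,Z_m$ be independent copies of $Z$. With the convention $0/0=0$, define
$$
S_m=\sup\Big\{\frac{\langle f,\mu\rangle^2}{\langle f,\Sigma f\rangle}:\ f\in\operatorname{span}(Z_1,\dots,Z_m)\Big\}.
$$

**Lemma 3.** *Fix $\tau>0$ and write $N=N(\tau)$, $J=J(\tau)$.*

*(a) If $m\ge2(N+2)$, then $\mathbb P(S_m>J/2)>0$.*

*(b) Under (A2), if $m\ge512K(N+1)$ is even, then $\mathbb P(S_m\ge J/(256K))\ge3/4$.*

*Proof.* Put $F_i=\Sigma^{1/2}Z_i$ and $\beta_i=\langle Z_i,\mu\rangle$. Let $\Gamma_k$ be the Gram matrix of $F_1,\dots,F_k$, and write $\beta$ for the vector of the corresponding $\beta_i$. Then
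$$
S_k=\sup_\theta\frac{(\theta^\top\beta)^2}{\theta^\top\Gamma_k\theta},\qquad
J=\inf_v\{\|v\|^2+\tau^{-2}\mathbb E(\beta_1-\langle F_1,v\rangle)^2\}.
$$
The operator $\Omega=\mathbb E[F_1\otimes F_1]$ is $\Sigma^2$ plus a positive operator of rank one. By interlacing,
$$
\operatorname{tr}\Omega(\Omega+\tau^2)^{-1}\le N+1. \tag{5}
$$

(a) Regard $J$ as a function of $z=\tau^{-2}$. The Fredholm expansion reads $\det(\mathrm{Id}+z\Omega)=\sum_kz^k\,\mathbb E\det\Gamma_k/k!$. Apply it also to the vectors $(F_i,\beta_i)$, whose Gram matrix is $\Gamma_k+\beta\beta^\top$. By the Schur complement formula, their Fredholm determinant is $(1+J)\det(\mathrm{Id}+z\Omega)$. Subtracting,
$$
\Psi(z):=\sum_k\frac{z^k}{k!}\,\mathbb E\big[\det(\Gamma_k+\beta\beta^\top)-\det\Gamma_k\big]=J\det(\mathrm{Id}+z\Omega).
$$
The terms are nonnegative, and $J>0$ by Lemma 1. Since $J$ is concave in $z$ and vanishes at zero, $zJ'\le J$. Together with (5), this gives $z\Psi'/\Psi\le N+2$. By Markov's inequality, the terms with $k\le m$ contribute more than $\Psi/2$.

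If $S_m\le J/2$ almost surely, then the bracket is at most $(J/2)\det\Gamma_k$ for each $k\le m$. Those terms would then contribute at most $\Psi/2$, a contradiction.

(b) Let $\eta=m\tau^2$ and
$$
\hat J_k=\min_v\Big\{\|v\|^2+\eta^{-1}\sum_{i\le k}(\beta_i-\langle F_i,v\rangle)^2\Big\}=\beta^\top(\Gamma_k+\eta)^{-1}\beta\le S_k,
$$
with minimizer $v_k$. Put $\Omega_k=\sum_{i\le k}F_i\otimes F_i$. The recursive least squares identity is
$$
\hat J_{k+1}=\hat J_k+\frac{r_k^2}{\eta(1+h_k)},
$$
where $r_k=\beta_{k+1}-\langle F_{k+1},v_k\rangle$ and $h_k=\langle F_{k+1},(\Omega_k+\eta)^{-1}F_{k+1}\rangle$.

Consider the indices $m/2\le k<m$. Call $k$ *good* if $\hat J_k>J/2$ or $r_k^2\ge\tau^2J/4$. If $\hat J_k\le J/2$, then $\|v_k\|^2\le J/2$, so the conditional second moment of $r_k$ is at least $\tau^2J/2$. By (A2) and the Paley–Zygmund inequality, each index is good with conditional probability at least $1/(4K)$. By Chernoff's bound, at least $m/(16K)$ indices are good, except with probability $e^{-8}$.

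Exchangeability, concavity of the trace function and (5) give
$$
\mathbb E\frac{h_k}{1+h_k}=\frac{\mathbb E\operatorname{tr}\Omega_{k+1}(\Omega_{k+1}+\eta)^{-1}}{k+1}\le\frac{N+1}{k+1}.
$$
The expected number of indices with $h_k>1$ is thus at most $2(N+1)$. This number exceeds $m/(32K)$ with probability at most $1/8$.

Outside the two exceptional events, either $\hat J_m>J/2$, or at least $m/(32K)$ steps each add at least $J/(8m)$. This proves (b). ∎

### B.3 Proof of Theorem 1

(a) Take any $\tau$ with $N(\tau)\le c/16$. Then $m\ge2(N(\tau)+2)$. Given post-change landmarks, the supremum of $\mathbb E(a-a^2/2)$ over unclipped $a=\theta^\top x_t$ is $S_m/(2+2S_m)$. Clipping cannot decrease $a-a^2/2$, and the clipped mean is continuous in $\theta$. By Lemma 3(a), the essential supremum $d_*$ of the mean increment of a random candidate satisfies $1/d_*\le2+4/J(\tau)$.

The increments lie in $[-3/2,1/2]$. By Hoeffding's inequality, all $n$ trial averages in a cycle are within $o(1)$ of their means, with probability tending to one. The best of these means tends to $d_*$ in probability. Hence the total increments of complete post-change cycles are i.i.d., with mean $(d_*-o(1))n^3$, and are at most $n^3/2$.

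The statistic $\Lambda_t$ dominates the sum of increments since the first complete post-change cycle began. Cycles have length $(1+o(1))n^3=o(\log\gamma)$. Wald's identity now gives $\mathrm{EDD}\le(1+o(1))\log\gamma/d_*$. Let $\tau\downarrow\tau_{c/16}$.

(b) Choose $\tau$ with $N(\tau)\le c/(2^{12}K)$ and $J(\tau)\ge\bar J/2$. Since $m\ge c/4$, Lemma 3(b) applies. In a complete post-change cycle, with probability at least $3/4$, the landmarks admit $a=\theta^\top x_t$ with
$$
\mathbb Ea^2=1,\qquad \mathbb Ea=R>0,\qquad R^2\ge\bar J/(1024K).
$$
By Cauchy–Schwarz, the final statistic of the cycle is at least $(\sum a_t)^2/\sum a_t^2$. Since $wR^2\ge32b\ge32$, the inequalities of Chebyshev and Markov give $\sum a_t\ge wR/2$ and $\sum a_t^2\le8w$, jointly with probability at least $3/4$. The statistic is then at least $wR^2/32\ge b$.

Each complete cycle therefore raises an alarm with probability at least $9/16$, independently of the past. Allowing for one incomplete cycle gives $\mathrm{EDD}\le3(m+w)$. ∎

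## Appendix C. Proof of Theorem 2

### C.1 Adaptive Linear Measurements

Let $g\sim\mathcal N(0,I_d)$. If $g\mapsto g'$ is injective and piecewise smooth, with Jacobian determinant $\mathcal J\ne0$, a change of variables gives
$$
\mathrm{KL}\big(\operatorname{law}(g')\,\|\,\mathcal N(0,I_d)\big)=\mathbb E\big[\tfrac12\|g'\|^2-\tfrac12\|g\|^2-\log|\mathcal J|\big]. \tag{6}
$$

**Lemma 4.** *Fix finitely many vectors $a_i,a_i'\in\mathbb R^d$ and numbers $o_i$. A rule selects $c$ distinct indices in turn, each as a function of the earlier answers $y_i=\langle a_i,g\rangle+o_i$. Let $A$ and $A'$ have the selected $a_i$ and $a_i'$ as columns. Suppose that, for every selection, both matrices have least singular value at least $s>0$, and that $\|A'-A\|_F\le\alpha s$ with $\alpha\le1/4$.*

*Let $V$ be the shortest vector such that $g'=g+V$ satisfies $A'^\top g'=y$. Then $g\mapsto g'$ is injective, and (6) is at most $4\mathbb E\|V\|^2+22\alpha^2$.*

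*Proof.* Write the QR factorizations as $A=ER$ and $A'=E'R'$, with positive diagonals. Let $e_k,e_k'$ be the columns of $E,E'$. Let $\Pi_k,\Pi_k'$ project onto the orthogonal complements of the first $k$ columns, and put $r_k=R_{kk}/R'_{kk}$. All of these objects with index $k$ are determined by the first $k-1$ answers.

*Geometry.* We have $E=E'R'R^{-1}-\Theta$, where $\Theta=(A'-A)R^{-1}$ and $\|\Theta\|_F\le\alpha$. Since $R'R^{-1}$ is upper triangular,
$$
\sum_k\|\Pi_k'e_k\|^2\le\alpha^2. \tag{7}
$$
By symmetry, $\sum_k\|\Pi_ke_k'\|^2\le\alpha^2$, which bounds $\sum_{i<k}\langle e_i',e_k\rangle^2$. Hence $\sum_k(1-\langle e_k,e_k'\rangle^2)\le2\alpha^2$.

Also $1/r_k=\langle e_k,e_k'\rangle+\langle\Theta_k,e_k'\rangle$ is positive, where $\Theta_k$ is the $k$-th column of $\Theta$. It follows that $\langle e_k,e_k'\rangle>0$, $r_k\ge1/2$ and $\|E-E'\|_F^2\le4\alpha^2$.

*Jacobian.* For a fixed selection,
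$$
g'=g+A'(A'^\top A')^{-1}\{(A-A')^\top g+o\},
$$
so $\mathcal J=\det(E^\top E')\prod_kr_k$. By (7), the squared sines of the principal angles between the two column spaces sum to at most $\alpha^2$. Thus $-\log|\det(E^\top E')|\le\alpha^2$. Running the rule on the answers $\langle a_i',g'\rangle$ recovers the selection, so the map is injective.

*Innovations.* Put $\xi=E^\top g$ and $\xi'=E'^\top g'$. Given the first $k$ answers, $g\sim\mathcal N(x_k,\Pi_k)$ with $x_k=\sum_{i\le k}\xi_ie_i$. Thus $\xi_k$ is standard normal given the earlier answers, and $\xi_k'=r_k\xi_k+b_k$ with $b_k$ determined by them. Moreover,
$$
\mathbb E\|\Pi_k'x_k\|^2=\mathbb E\|\Pi_{k-1}'x_{k-1}\|^2-\mathbb E\langle e_k',x_{k-1}\rangle^2+\mathbb E\|\Pi_k'e_k\|^2.
$$
Summing and using (7) gives $\sum_k\mathbb E\langle e_k',x_{k-1}\rangle^2\le\alpha^2$. Since $e_k\perp x_{k-1}$,
$$
\sum_k\mathbb E\langle e_k'-e_k,g\rangle^2\le\sum_k\mathbb E\big[\langle e_k',x_{k-1}\rangle^2+\|e_k'-e_k\|^2\big]\le5\alpha^2.
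$$
From $\xi'-\xi=E'^\top V+(E'-E)^\top g$, we obtain
$$
\sum_k\mathbb E[(r_k-1)^2+b_k^2]=\mathbb E\|\xi'-\xi\|^2\le2\mathbb E\|V\|^2+10\alpha^2. \tag{8}
$$

*Entropy.* We have $\|g'\|^2-\|g\|^2=\|\xi'\|^2-\|E'^\top g\|^2$ and $\mathbb E\langle e_k',g\rangle^2\ge\mathbb E\langle e_k',e_k\rangle^2$. Therefore (6) is at most
$$
\sum_k\mathbb E\big[\tfrac12(r_k^2-1)-\log r_k+\tfrac12b_k^2\big]+2\alpha^2.
$$
For $r\ge1/2$, we have $\tfrac12(r^2-1)-\log r\le2(r-1)^2$. Now apply (8). ∎

### C.2 Construction of the Altered Stream

We condition on the procedure's randomization and work under $\mathbb P_0$ up to time $w$. We construct an altered stream, with the same library, such that:

**(P1)** with probability at least $3/4$, the procedure receives identical answers from both streams;

**(P2)** the relative entropy of the altered data with respect to $\mathbb P_\infty$ is at most $CwJ_m$.

If $\operatorname{rank}\Sigma\le m$, then $J_m=\mathrm{KL}(q\|p)$ and no alteration is needed. Otherwise, let $\tau=\tau_m>0$, so that $N(\tau)=m$. The constants $C$ below do not depend on $C_*$, which is chosen last.

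*Step 1: Notation.* Multiply the data by $\sqrt2$, so that their covariance is $\Sigma$, and rename the new shift $\mu$. By Lemma 1, the value $I$ of (1) for this shift is at most $20J_m$. Work in an eigenbasis of $\Sigma$, and set
$$
\varepsilon=\tfrac1{100},\qquad\sigma=\varepsilon\tau,\qquad\rho=\sqrt I/\varepsilon\le1,
$$
$$
W=\varepsilon\operatorname{diag}\{\min(1,\tau/\lambda_j)\},\qquad D=W\Sigma,\qquad H=W\Sigma^{1/2}.
$$
Then $\|W\|\le\varepsilon$, $\|D\|\le\sigma$, $\|D\|_F^2=m\sigma^2$ and $H^2=WD$. With $\mu_H,\mu_T$ as in Appendix A and $h=\Sigma^{-1/2}\mu_H$,
$$
\|h\|^2\le I,\qquad\|\Sigma^{1/2}\mu_T\|\le\sigma\rho,\qquad\|\mu_T\|^2\le\sigma\rho. \tag{9}
$$

List the $n=M+2w$ points in order of arrival, library first, and put $\ell=\log(M+w+2)$. Write them as $P_i=\iota_i\mu+\Sigma^{1/2}G_i$. Here the $G_i$ are standard Gaussian, and $\iota_i$ is $1$ for observations and $0$ for reference points. Split $G_i=G_i^0+Wg_i$, with independent $G_i^0\sim\mathcal N(0,I_d-W^2)$ and $g_i\sim\mathcal N(0,I_d)$. Then
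$$
P_i=B_i+Hg_i,\qquad B_i=\iota_i\mu+\Sigma^{1/2}G_i^0.
$$
The altered points will be
$$
P_i'=B_i'+H(g_i+V_i),\qquad B_i'=B_i-\iota_i\mu_T,
$$
with $V_i=0$ on the library. Put $a_i=HP_i$ and $a_i'=HP_i'$.

Call the history before index $t$ *regular* if the following hold, where $C_0$ is a large absolute constant:

1. Any at most $c$ of the vectors $DG_i$, $i<t$, form a matrix with least singular value at least $\frac34\sigma\sqrt m$.
2. For all $i<t$, $\|V_i\|\le\rho$ and $|\langle P_i,\mu_T\rangle|\le C_0\sigma\rho\sqrt\ell$.
3. The two streams have given identical answers so far.

If the history is not regular, set $V_t=0$. Otherwise, define $V_t$ by Steps 2 and 3.

*Step 2: Matching the inner products.* For $i<t$, (9) gives
$$
\|\Sigma^{1/2}(P_i'-P_i)\|\le2\sigma\rho,\qquad\|a_i'-a_i\|\le2\varepsilon\sigma\rho.
$$
Both $a_i$ and $a_i'$ lie within $3\sigma$ of $DG_i$. For large $C_*$, the hypotheses of Lemma 4 therefore hold with $s=\sigma\sqrt m/2$ and $\alpha=\rho/4$.

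Condition on the history and on $B_t$. By adding unused comparisons, we may assume that exactly $\min(c,t-1)$ distinct points are selected. Apply Lemma 4 to $g_t$, with $o_i=\langle P_i,B_t\rangle-\langle P_i',B_t'\rangle$. The resulting vector $V$ makes all selected inner products agree. It solves $\langle a_i',V\rangle=\delta_i$ for the selected $i$, where
$$
\delta_i=\iota_t\langle P_i,\mu_T\rangle-\langle\Sigma^{1/2}(P_i'-P_i),\,G_t+\iota_th\rangle.
$$
Given the history alone, each $\delta_i$ is Gaussian, with standard deviation at most $2\sigma\rho$ and mean at most $C\sigma\rho\sqrt\ell$ in absolute value. Taking the maximum over all $i<t$,
$$
\|V\|\le\frac{2\sqrt c\,\max_i|\delta_i|}{\sigma\sqrt m}\le C\rho\sqrt{c\ell/m}\le\varepsilon\rho. \tag{10}
$$
This bound holds in conditional $L^2$, and also with conditional probability at least $1-1/(100n)$.

*Step 3: Matching the norm.* Let $z=HB_t$. Let $u$ be the unit vector along the projection of $z$ onto the orthogonal complement of all selected $a_i$ and $a_i'$. If this projection vanishes, take a fixed unit vector in that complement.

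Write $g_t=\bar g+\zeta u$ with $\bar g\perp u$. Translating $g_t$ along $u$ changes neither the selection nor $V$. Hence $\zeta$ is standard normal given the selection and $\bar g$. Put $\bar P=B_t+H\bar g$, and consider the event
$$
\begin{gathered}
\|V\|\le\varepsilon\rho,\qquad\langle z,u\rangle\ge\tfrac12\sigma\sqrt m,\\
\max(\|z\|,\|D\bar g\|)\le2\sigma\sqrt m,\qquad|\langle\bar P,\mu_T\rangle|\le2C_0\sigma\rho\sqrt\ell.
\end{gathered} \tag{11}
$$
This event does not involve $\zeta$. If it fails, set $V_t=V$.

If (11) holds, let $\Delta=HV-\iota_t\mu_T$ and define
$$
\psi_0(x)=\|\bar P+xHu\|^2,\qquad\psi_1(x)=\|\bar P+\Delta+xHu\|^2,
$$
so that $\psi_0(\zeta)=\|P_t\|^2$. We have $H\bar P=z+WD\bar g$, $\|Hu\|^2\le\varepsilon\sigma$ and $\|H\Delta\|\le\varepsilon(1+\varepsilon)\sigma\rho$. Also,
$$
\psi_1(x)-\psi_0(x)=2\langle H\bar P,V\rangle-2\iota_t\langle\bar P,\mu_T\rangle+\|\Delta\|^2+2x\langle H\Delta,u\rangle.
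$$
Let $|x|\le2\sqrt m$. In absolute value, the first and last terms total at most $0.11\sigma\rho\sqrt m$, and the middle terms total at most $C\sigma\rho\sqrt\ell$. For large $C_*$, it follows that
$$
|\psi_1-\psi_0|\le\tfrac18\sigma\rho\sqrt m,\qquad|\psi_1'-\psi_0'|\le\sigma\rho,\qquad\psi_1'\ge\tfrac12\sigma\sqrt m.
$$

For $|x|\le\sqrt m$, there is thus a unique $f(x)$ with $|f(x)|\le\rho/4$ and $\psi_1(x+f(x))=\psi_0(x)$. Differentiating, and using $|\psi_1''|\le2\varepsilon\sigma$, gives $|f'|\le\rho/2$. Extend $f$ continuously by constants outside this interval, and set
$$
V_t=V+f(\zeta)u.
$$
Then $\|V_t\|\le\rho$. The selected inner products still agree, because $u\perp a_i'$. The norms agree whenever $|\zeta|\le\sqrt m$.

*Step 4: Proof of (P1).* We use Gaussian concentration: a nonnegative $\sigma$-Lipschitz function $F$ of a standard Gaussian vector satisfies
$$
\mathbb P\big(|F-(\mathbb EF^2)^{1/2}|>\sigma(1+x)\big)\le2e^{-x^2/2}.
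$$
Apply this to $\|D\sum_i\theta_iG_i\|$, whose second moment is $m\sigma^2$ for a unit vector $\theta$. Take a union bound over $1/10$-nets for all supports of size $c$, which contain at most $(21n)^c$ vectors in total. Since $m\ge C_*c\ell$, condition 1 holds for all $n$ points with probability at least $0.99$.

Now fix a regular history. There are at most $n^c$ possible selections, and each spans at most $2c$ dimensions. The projection of $DG_t^0$ onto each complement has second moment at least $(1-\varepsilon^2)(m-2c)\sigma^2$. Also $\|z-DG_t^0\|\le2\sigma$. Concentration and a union bound therefore give $\langle z,u\rangle\ge\sigma\sqrt m/2$.

Concentration also gives $\|z\|\le\frac32\sigma\sqrt m$ and $\|Dg_t\|\le\frac32\sigma\sqrt m$. Gaussian tail bounds and (9) give $|\zeta|\le C_0\sqrt\ell$ and $|\langle P_t,\mu_T\rangle|\le C_0\sigma\rho\sqrt\ell$.

Each of these five bounds, and (10), fails with probability at most $1/(100n)$. Together they imply (11), $|\zeta|\le\sqrt m$, and conditions 2 and 3 at the next index. A union bound over $t$ proves (P1).

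*Step 5: Proof of (P2).* Let $\nu=\mathcal N(0,\Sigma(I_d-W^2))\otimes\mathcal N(0,I_d)$. If the pair $(B_t',g_t+V_t)$ had law $\nu$, then $P_t'$ would have the pre-change law. We bound the relative entropy of this pair with respect to $\nu$, conditionally on the true history.

The component $B_t'=\Sigma^{1/2}(\iota_th+G_t^0)$ contributes at most $\|h\|^2\le I$.

Given $B_t$, the map $g_t\mapsto g_t+V_t$ is injective. Indeed, its image determines the selection as in Lemma 4, then $\bar g$, and then $\zeta$, since $x\mapsto x+f(x)$ is increasing. For a fixed selection, the map consists of the one-dimensional correction along $u$ followed by the affine map of Lemma 4. By Fubini's theorem, (6) applies, and the correction adds
$$
\mathbb E\big[\zeta f(\zeta)+\tfrac12f(\zeta)^2-\log(1+f'(\zeta))\big]=\mathbb E\big[f'-\log(1+f')+\tfrac12f^2\big]\le\rho^2.
$$
Here we used Gaussian integration by parts, with $f=0$ when (11) fails. By Lemma 4 and (10), the remaining part of (6) averages to at most $C\rho^2$.

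Each arriving point thus contributes at most $C\rho^2\le C'J_m$, for an absolute constant $C'$. The altered history is a function of the true history. The chain rule, convexity of relative entropy and data processing now give (P2).

### C.3 Completion of the Proof

Suppose $\mathbb P_0(T\le w)\ge1/2$. By (P1), the procedure stops by time $w$ on the altered stream with probability at least $1/4$. By (P2) and data processing,
$$
\tfrac14\log\frac1{\mathbb P_\infty(T\le w)}-\log2\le CwJ_m.
$$
This gives (3) when $C_*\ge4C$.

For (4), suppose $\mathbb E_0T<w/3$, and let $w'=\lceil2\mathbb E_0T\rceil\le3\mathbb E_0T<w$. By Markov's inequality, $\mathbb P_0(T\le w')\ge1/2$, and the condition on $m$ also holds for $w'$. Since $T\in\mathcal C_\gamma$, (3) gives
$$
e^{C_*w'J_m}\ge\frac\gamma{16w'}\ge\sqrt\gamma.
$$
Hence $\mathbb E_0T\ge w'/3\ge\log\gamma/(6C_*J_m)$. ∎
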